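# How Often Must Fat-Tailed Noise Be Clipped? The Minimax Rate of Per-Round Methods in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) can suppress fat-tailed gradient noise either at every local iteration or once per communication round. Yang, Qiu and Liu proved better upper bounds for the first option, but it has remained unclear whether the second is inherently weaker. We answer this question for smooth nonconvex objectives. We allow an arbitrary randomized server that sees every stochastic gradient, while the clients run unclipped SGD with arbitrary schedules, control variates, and either momentum or a proximal term. With $T$ rounds, $K$ local steps and noise with a bounded $\alpha$-moment, $\alpha\in(1,2]$, the minimax gradient norm of these methods for identical clients and large $K$ is $\tilde\Theta(K^{\frac{1-\alpha}{2\alpha}}T^{-\frac14})$. It is attained by rolling back to the last step before a noise spike. For every $\alpha<2$, this is polynomially worse than the rate $(KT)^{\frac{1-\alpha}{3\alpha-2}}$ of per-iteration clipping. We also determine, up to logarithms, the trade-off between the number of samples and the number of times clipping must act. For symmetric noise with $\alpha\le1$, no linear local solver gains a power of $K$, whereas per-iteration clipping attains the finite-variance rate.

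## 1 Introduction

In federated learning (FL), $m$ clients train a shared model over $T$ communication rounds and take $K$ local steps in each round [2]. Training sometimes collapses without warning [6]. Yang, Qiu and Liu [1] connected these failures to fat-tailed noise, for which only a moment of order $\alpha<2$ may be bounded. They proposed two remedies: FAT-Clipping-PR clips each client's update once per round, and FAT-Clipping-PI clips every local gradient. Their guarantee for the second improves with $K$, while their guarantee for the first deteriorates.

That comparison is between two upper bounds, so it does not show that clipping inside the local loop is needed. The issue is also wider than one algorithm. FedAvg, FedProx [3], SCAFFOLD [4] and adaptive server optimizers [5] all use a linear recursion on the clients, and leave every nonlinear decision to the end of the round. This raises two questions: *1) Can any mechanism that acts once per round replace per-iteration clipping? 2) If not, what is the exact price of acting less often?*

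We answer both. Our contributions are as follows:

- We prove a lower bound for per-round methods with an **arbitrary server** (Theorem 3). It holds for identical clients and additive, symmetric, i.i.d. noise, and it depends only logarithmically on $m$.

- We match this bound with a rollback algorithm (Theorem 1). Let $L$ be the smoothness constant and $\Delta$ the initial gap. To reach gradient norm $\epsilon$ in $T\ll L\Delta/\epsilon^2$ rounds, per-round methods need, up to logarithms,
$$\Big(\frac{L\Delta}{\epsilon^2T}\Big)^{\frac{2-\alpha}{2\alpha-2}}$$
times as many local steps as suffice for per-iteration clipping. The exponent is zero at $\alpha=2$. It exceeds $2.8$ for $1<\alpha<1.15$, and the CIFAR-10 estimates of $\alpha$ in [1] all lie below $1.15$.

- We determine the sample complexity of SGD with any budget of adaptively timed interventions, such as clipping, restarting or retuning (Corollary 5). For $\alpha<2$, the optimal sample complexity requires $\tilde\Theta(L\Delta/\epsilon^2)$ interventions.

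- For symmetric noise with $\alpha<4/3$, we separate per-iteration clipping from **every** linear local solver (Theorem 6).

**Table 1.** Rates for $\|\nabla f\|$ on nonconvex objectives with identical clients, constant problem parameters, and $K\ge T^{\alpha/(2\alpha-2)}$. Bold rows are new. The bound from [1] has a step-size condition that limits $m$.

| Method | Nonlinear operations | Rate |
|---|---|---|
| SGD on one client [8] | none | $\Theta\big((KT)^{\frac{1-\alpha}{2\alpha}}\big)$ |
| FAT-Clipping-PR [1] | per round | $\mathcal O\big((mT)^{\frac{1-\alpha}{3\alpha-2}}K^{\frac{2-\alpha}{3\alpha-2}}\big)$ |
| **Per-round rollback** | per round | $\mathcal O\big(K^{\frac{1-\alpha}{2\alpha}}T^{-\frac14}\big)$ |
| **Lower bound, any server** | per round | $\tilde\Omega\big(K^{\frac{1-\alpha}{2\alpha}}T^{-\frac14}\big)$ |
| Clipped SGD on one client [7] | per iteration | $\mathcal O\big((KT)^{\frac{1-\alpha}{3\alpha-2}}\big)$ |

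Section 2 reviews related work, and Section 3 defines per-round methods. Section 4 presents the algorithm and the bounds, and Section 5 concludes. All proofs are in the appendix.

## 2 Related work

**1) Federated learning.** Following [1], clipping inside local updates was analyzed in [11, 12]. Woodworth et al. [13] determined the minimax rate of convex optimization with intermittent communication under finite variance. Their lower bound limits communication. Ours also limits how often the algorithm can react nonlinearly to the noise.

**2) Heavy-tailed noise and clipping.** Put $q=\alpha/(\alpha-1)$ and let $\sigma$ be the noise level. The optimal sample complexity for nonconvex problems is of order $L\Delta\sigma^q/\epsilon^{q+2}$, and clipping or normalization attains it [7, 9, 10]. Unclipped momentum is analyzed in [14].

The closest work is that of Fatkhullin, Hübler and Lan [8]. They show that plain SGD has complexity $(\sigma\sqrt{L\Delta}/\epsilon^2)^q$, with a lower bound for deterministic non-increasing step sizes. This is the endpoint of our trade-off at which there are no interventions. Our lower bound must withstand a server that learns about the objective, discards bad trajectories and redesigns the solvers $T$ times. Rolling back after a loss spike is an existing training practice [19].

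**3) Lower-bound techniques.** Our chain is a variant of the zero-chains of Carmon et al. [15], with a smooth progress indicator in the spirit of Arjevani et al. [16]. Concealing an instance behind a dominating function at large norm is also a known device [17]. The new ingredients are traps that turn a noise spike into a long detour, and an analysis of them that covers all schedules at once.

## 3 Per-round methods in fat-tailed federated learning

**1) Problem statement.** The goal is to find $\hat{\mathbf x}\in\mathbb R^d$ with small $\|\nabla f(\hat{\mathbf x})\|$, where $f=\frac1m\sum_{i=1}^m f_i$. In each round, client $i$ makes $K$ sequential calls to a stochastic gradient oracle $\nabla f_i(\mathbf x,\xi)$, each with a fresh independent sample. Clients are *identical* if they share one objective and one oracle.

**2) Per-round methods.** A *linear solver* queries the points
$$\mathbf x^s=\mathbf b^s-\sum_{k<s}a_{s,k}\,\mathbf g^k,\qquad s=1,\dots,K,\tag{1}$$
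where $\mathbf g^k$ is the stochastic gradient at $\mathbf x^k$. The vectors $\mathbf b^s$ and real numbers $a_{s,k}$ are fixed at the start of the round. We assume $\sum_k|a_{s,k}|\le A/L$ for some $A\ge1$ that does not depend on $d$. The number $A$ can be arbitrarily large and affects only the dimension of our hard instance.

A linear solver is *standard* if $\mathbf x^k=\mathbf b^k+\mathbf d^k$, where $\mathbf d^1=\mathbf v^1=\mathbf 0$ and
$$\mathbf v^{k+1}=\beta_k\mathbf v^k+\gamma_k\mathbf g^k,\qquad \mathbf d^{k+1}=\rho_k\mathbf d^k-\mu_k\mathbf v^{k+1}-\eta_k\mathbf g^k.\tag{2}$$
All coefficients are nonnegative, and the solver has one of two types:

- *Momentum type:* every $\rho_k=1$.
- *Proximal type:* every $\mu_k=0$ and every $\rho_k\le1$.

A **per-round method** works as follows. In each round, the server chooses a standard solver for each client by any randomized rule based on all earlier queries and gradients. After $T$ rounds, it outputs any randomized function of the transcript.

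The momentum type contains SGD, minibatch SGD, heavy-ball momentum and Nesterov momentum, with arbitrary schedules. The proximal type contains FedProx with local SGD. The vectors $\mathbf b^k$ represent starting points, server momentum and SCAFFOLD's control variates. Per-round clipping, robust aggregation, client sampling and adaptive server steps are all choices of the server.

**3) The cost of a spike.** The following intuition is not used in the proofs. Among $K$ noise samples, the largest can have norm about $\sigma K^{1/\alpha}$. With step size $\eta$, it can raise $f$ by $L\eta^2\sigma^2K^{2/\alpha}$, while the whole round lowers $f$ by about $\eta K\epsilon^2$. Balancing the two limits the progress per round to $\epsilon^4K^{2/q}/(L\sigma^2)$. The difficulty is to show that no server can undo this loss after seeing the trajectories.

## 4 The minimax rate of per-round methods

### 4.1 The per-round rollback algorithm

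In Algorithm 1, one client runs plain SGD and draws a second gradient at each iterate. The server compares the two gradients to locate the first spike, and discards that step and all later ones.

> **Algorithm 1 (Per-round rollback).** Set $\mathbf x_1=\mathbf 0$ and $K'=\lfloor K/2\rfloor$. For $t=1,\dots,T$:
>
> 1. The client sets $\mathbf x_t^1=\mathbf x_t$. For $k=1,\dots,K'$, it draws independent stochastic gradients $\tilde{\mathbf g}^k,\mathbf g^k$ at $\mathbf x_t^k$ and sets $\mathbf x_t^{k+1}=\mathbf x_t^k-\eta\mathbf g^k$.
> 2. The server lets $\tau_t$ be the first $k$ with $\|\mathbf g^k-\tilde{\mathbf g}^k\|>2\lambda$, or $K'+1$ if there is none. It sets $\mathbf x_{t+1}=\mathbf x_t^{\tau_t}$.
>
> Output $\hat{\mathbf x}=\mathbf x_t^k$ for a uniformly random $(t,k)\in[T]\times[K']$.

### 4.2 Convergence analysis

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(\mathbf 0)-\inf f\le\Delta$.

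**Assumption 2 (Unbiasedness).** $\mathbb E\,\nabla f_i(\mathbf x,\xi)=\nabla f_i(\mathbf x)$.

**Assumption 3 (Bounded central $\alpha$-moment).** $\mathbb E\|\nabla f_i(\mathbf x,\xi)-\nabla f_i(\mathbf x)\|^\alpha\le\sigma^\alpha$.

We take $\alpha\in(1,2]$ unless stated otherwise. When $\alpha\le1$, symmetry of the noise replaces Assumption 2. Define
$$\sigma_K=\sigma K^{-(\alpha-1)_+/\alpha},\qquad \iota=\ln(100\,mKT).$$
Tildes hide logarithmic factors. Constants in sample complexities may depend on $\alpha$.

**1) Upper bounds.**

**Theorem 1 (Convergence rate of per-round rollback).** *Suppose the clients are identical, Assumptions 1–3 hold and $K\ge2$. Set $\lambda=\sigma(20K)^{1/\alpha}$ and $\eta=\min\{\frac1{4L},\frac1{K\sigma_K}\sqrt{\frac{\Delta}{LT}}\}$. With probability at least $0.9$, Algorithm 1 satisfies*
$$\|\nabla f(\hat{\mathbf x})\|^2=\mathcal O\Big(\frac{L\Delta}{KT}+\sigma_K\sqrt{\frac{L\Delta}{T}}+\sigma_K^2\Big).$$

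We compare this with three baselines. Their rates are essentially known [7, 9, 10, 18], and we include short proofs.

**Proposition 2 (Baselines).** *Under Assumptions 1–3 with $K\ge2$, each of the following bounds on $\|\nabla f(\hat{\mathbf x})\|^2$ is attainable with probability at least $0.9$.*

*(a) For identical clients, by a method that acts at every iteration:* $\mathcal O\big(\frac{L\Delta}{KT}+(\frac{L\Delta\sigma^q}{KT})^{\frac2{q+2}}\big)$.

*(b) For arbitrary clients, by a per-round method:* $\mathcal O\big(\frac{L\Delta}{T}+(\frac{L\Delta\sigma^q}{mKT})^{\frac2{q+2}}\big)$.

*(c) For identical clients, symmetric noise and any $\alpha\in(0,2]$, by per-iteration clipping:* $\mathcal O\big(\frac{L\Delta}{KT}+2^{1/\alpha}\sigma\sqrt{\frac{L\Delta}{KT}}\big)$.

**Remark 1.** By (b), per-round methods have optimal sample complexity, with linear speedup in both $m$ and $K$, once $T\gtrsim L\Delta/\epsilon^2$. The step-size conditions in the nonconvex theorems of [1] confine them to this regime. A separation can therefore occur only with fewer rounds, where local steps must supply the progress.

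**2) Lower bound for per-round methods.** Our main result is the following.

**Theorem 3 (Convergence rate lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\alpha\in(0,2]$, $L,\Delta,\sigma>0$ and $m,K,T\ge1$. For every per-round method, there is a finite-dimensional instance with identical clients that satisfies Assumptions 1–3 and on which, with probability at least $0.9$,*
$$\|\nabla f(\hat{\mathbf x})\|^2\ge c\left(\frac{L\Delta}{KT}+\min\Big\{\frac{L\Delta}{T},\ \frac{\sigma_K}{\iota^{2/\alpha}}\sqrt{\frac{L\Delta}{T}}\Big\}\right).$$
*The noise is additive, symmetric and i.i.d., and $\sup_{\mathbf x}\|\nabla f(\mathbf x)\|=\mathcal O(\sqrt{L\Delta})$.*

**Remark 2.** For $\alpha>1$, the instance also satisfies the uncentered moment assumption of [1], with $G=\sigma+\mathcal O(\sqrt{L\Delta})$.

**Corollary 4 (Minimax rate).** *For identical clients and $K\ge\max\{2,(\sigma^2T/(L\Delta))^{q/2}\}$, the best bound on $\|\nabla f(\hat{\mathbf x})\|^2$ that a per-round method can guarantee with probability $0.9$ is*
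$$\tilde\Theta\Big(\frac{L\Delta}{KT}+\frac{\sigma}{K^{1/q}}\sqrt{\frac{L\Delta}{T}}\Big).$$
*Let $\epsilon\le\sigma$ and $T\le c'L\Delta/\epsilon^2$, where $c'$ is a small absolute constant. Then the number of local steps needed for $\|\nabla f(\hat{\mathbf x})\|\le\epsilon$ is*
$$K=\tilde\Theta\Big(\big(\tfrac\sigma\epsilon\big)^q\big(\tfrac{L\Delta}{\epsilon^2T}\big)^{q/2}\Big).$$
*A per-iteration method needs only $K=\mathcal O\big((\frac\sigma\epsilon)^q\frac{L\Delta}{\epsilon^2T}\big)$.*

**3) The number of clipping operations.** Consider one machine running a standard solver. After seeing any gradient, it may *intervene*: it performs any computation on its history and starts a new standard solver. For clipped SGD, only the steps at which clipping changes the gradient count as interventions.

**Corollary 5 (Samples versus interventions).** *Let $\epsilon\le\sigma$ and $1\le C\le c'L\Delta/\epsilon^2$. With at most $C$ interventions, the number of oracle calls needed to reach $\|\nabla f(\hat{\mathbf x})\|\le\epsilon$ with probability $0.9$ is*
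$$\tilde\Theta\left(\frac{L\Delta\sigma^q}{\epsilon^{q+2}}\Big(\frac{L\Delta}{\epsilon^2C}\Big)^{\frac q2-1}\right).$$

The first factor is the optimal sample complexity, and the second is the price of intervening rarely.

**4) Arbitrary linear solvers.**

**Theorem 6 (Lower bound for all linear solvers).** *Let $\alpha\in(0,2]$, and allow the server to choose any linear solvers (1). There is an instance with the properties in Theorem 3 on which, with probability at least $0.9$,*
$$\|\nabla f(\hat{\mathbf x})\|^2\ge c\,\min\Big\{\frac{L\Delta}{T},\ \frac{\sigma_K^2}{\iota^{4/\alpha}}\Big\}.$$

**Remark 3.** Fix $T$ and consider symmetric noise. For $\alpha<4/3$, this bound decays polynomially more slowly than the $K^{-1/2}$ of Proposition 2(c). For $\alpha\le1$, the regime of the Cauchy experiments in [1], it decays only logarithmically in $K$.

## 5 Conclusions and future work

Per-round methods have optimal sample complexity when order $L\Delta/\epsilon^2$ rounds are available. With fewer rounds they lose a polynomial factor for every $\alpha<2$, whatever the server does, and rollback attains the best possible rate.

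Our bounds on the squared gradient norm differ by a factor of order $\iota^{2/\alpha}$, and the matching upper bound assumes identical clients. Theorem 3 does not cover solvers with several momentum buffers, or with momentum and a proximal term together. For those solvers we prove only Theorem 6. The hard instance is high-dimensional, and the trade-off in fixed dimension is a natural next question.

## Appendix A. Proofs

### A.1 Proofs of the upper bounds

**Lemma 1 (Guarded step).** *Let $p\in(0,\frac14]$, $\lambda=\sigma(2/p)^{1/\alpha}$ and $\eta\le\frac1{4L}$. Let $\mathbf g,\tilde{\mathbf g}$ be independent unbiased estimates of $\nabla f(\mathbf x)$ with central $\alpha$-moments at most $\sigma^\alpha$. Put $\mathcal P=\{\|\mathbf g-\tilde{\mathbf g}\|\le2\lambda\}$ and $\mathbf x^+=\mathbf x-\eta\mathbf g\mathbf 1_{\mathcal P}$. Then $\mathbb P(\mathcal P^c)\le p$ and*
$$\mathbb Ef(\mathbf x^+)\le f(\mathbf x)-\frac\eta4\|\nabla f(\mathbf x)\|^2+\eta\sigma^2p^{2/q}\Big(1+\frac{16L\eta}{p}\Big).$$

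*Proof.* Let $\boldsymbol\zeta,\tilde{\boldsymbol\zeta}$ be the two noises. On $\mathcal P^c$, one of them has norm above $\lambda$, so Markov's inequality gives $\mathbb P(\mathcal P^c)\le p$. Unbiasedness and Hölder's inequality give $\|\mathbb E[\boldsymbol\zeta\mathbf 1_{\mathcal P}]\|\le\sigma p^{1/q}$.

If $\|\boldsymbol\zeta\|>4\lambda$, then $\mathcal P$ requires $\|\tilde{\boldsymbol\zeta}\|\ge\|\boldsymbol\zeta\|/2$. This has conditional probability at most $(2\sigma/\|\boldsymbol\zeta\|)^\alpha$. Hence
$$\mathbb E[\|\boldsymbol\zeta\|^2\mathbf 1_{\mathcal P}]\le(4\lambda)^{2-\alpha}\sigma^\alpha+(2\sigma)^\alpha(4\lambda)^{2-2\alpha}\sigma^\alpha\le16\sigma^2p^{2/q-1}.$$
Writing $a=\|\nabla f(\mathbf x)\|$, smoothness gives
$$\mathbb Ef(\mathbf x^+)-f(\mathbf x)\le-\tfrac34\eta a^2+\eta a\sigma p^{1/q}+L\eta^2\big(a^2+16\sigma^2p^{2/q-1}\big).$$
Now use $a\sigma p^{1/q}\le a^2/4+\sigma^2p^{2/q}$ and $L\eta\le\frac14$. ∎

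**Proof of Theorem 1.** Take $p=1/(10K)$. The net effect of round $t$ is to perform a guarded step at each $k\le\min\{\tau_t,K'\}$. The event $\{k\le\tau_t\}$ is determined before step $k$. Summing Lemma 1 and using $K'\ge K/3$, the random output satisfies
$$\mathbb E\big[\mathbf 1\{k\le\tau_t\}\,\|\nabla f(\mathbf x_t^k)\|^2\big]\le\frac{12\Delta}{\eta KT}+4\sigma_K^2(1+160L\eta K).$$
With the stated $\eta$, the right side has the claimed order. Also $\mathbb P(k>\tau_t)\le K'p\le1/20$. Markov's inequality at level $1/20$ completes the proof. ∎

**Proof of Proposition 2.** Take $n$ guarded steps with $\eta=p/L$. A uniformly random iterate satisfies $\mathbb E\|\nabla f\|^2\le4L\Delta/(pn)+68\sigma^2p^{2/q}$. For $p=\min\{\frac14,(L\Delta/(n\sigma^2))^{q/(q+2)}\}$, this is
$$\mathcal O\big(L\Delta/n+(L\Delta\sigma^q/n)^{2/(q+2)}\big).$$
Part (a) follows from $n=K'T$ and Markov's inequality.

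For (b), take $n=T$, and form each estimate by averaging $K'$ gradients from every client. We use the von Bahr–Esseen inequality: independent centered Euclidean vectors satisfy $\mathbb E\|\sum_j\boldsymbol\zeta_j\|^\alpha\le2\sum_j\mathbb E\|\boldsymbol\zeta_j\|^\alpha$. It lets us replace $\sigma$ by $2\sigma(mK')^{-1/q}$.

For (c), we use the symmetrization idea of [18]. Put $\sigma_1=2^{1/\alpha}\sigma$, so that $\mathbb P(\|\boldsymbol\zeta\|\le\sigma_1)\ge\frac12$. Let $\Pi$ be projection onto the ball of radius $2\sigma_1$, and let $\mathbf a=\nabla f(\mathbf x)$. The function $t\mapsto\langle\mathbf a,\Pi(\boldsymbol\zeta+t\mathbf a)\rangle$ is nondecreasing. Its slope is $\|\mathbf a\|^2$ when $\|\boldsymbol\zeta\|\le\sigma_1$ and $|t|\|\mathbf a\|<\sigma_1$. Therefore
$$\mathbb E\langle\mathbf a,\Pi(\mathbf a+\boldsymbol\zeta)\rangle=\tfrac12\mathbb E\langle\mathbf a,\Pi(\boldsymbol\zeta+\mathbf a)-\Pi(\boldsymbol\zeta-\mathbf a)\rangle\ge\tfrac12\min\{\|\mathbf a\|^2,\sigma_1\|\mathbf a\|\}.$$
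Over $KT$ clipped steps, the expected value of this minimum at a random iterate is at most $2\Delta/(\eta KT)+4L\eta\sigma_1^2$. Optimize $\eta$ and apply Markov's inequality. ∎

### A.2 The hard instance

The instance has a hidden main chain and many traps. A spike pushes one trap over a wall and onto a long descending track. The next link of the main chain stays invisible until the client has descended much of that track, and by then another spike has arrived.

**Chains.** Fix a nonincreasing function $\Gamma$ with Lipschitz derivative such that $\Gamma=1$ on $(-\infty,\frac14]$, $\Gamma=0$ on $[\frac12,\infty)$ and $|\Gamma'|\le8$. Define
$$\Psi(t)=\int_{-\infty}^t\min\{s_+,1\}\,ds,\qquad\Phi(t)=\int_{-\infty}^t\min\{(4-|s|)_+,1\}\,ds,\qquad\omega(t)=(1-t^2)_+^2.$$
For $h\ge5$, let $\phi_h(0)=0$. Let $\phi_h'$ be continuous, equal to $1$ on $(-\infty,-3]\cup[3,h]$, equal to $0$ on $[-2,2]\cup[h+1,\infty)$, and affine on the remaining intervals.

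A *chain* has coordinates $w_i$, called *links*, with lengths $h_i\ge5$. Link $i$ is *done* if $w_i>h_i-1$. Let $j(\mathbf w)$ be the first link that is not done, and set
$$S(\mathbf w)=\sum_i\phi_{h_i}(w_i),\qquad Q(\mathbf w)=\delta\,\Gamma\Big(\sum_i\omega(w_i-h_i+1)\Big)\Phi(w_{j(\mathbf w)}).$$
If all links are done, set $Q=0$.

**Lemma 2 (Chain properties).** *For a small absolute constant $\delta\in(0,\frac17]$:*

*(a) $\nabla S$ and $\nabla Q$ are $\mathcal O(1)$-Lipschitz, $0\le\partial_iS\le1$, $0\le Q\le1$ and $\|\nabla Q\|\le\frac12$.*

*(b) If some link is not done, then $\|\nabla(S+Q)\|\ge\delta$.*

*(c) If $|w_i|\le2$ and $i\ne j(\mathbf w)$, then $\partial_iS=\partial_iQ=0$. Replacing $w_i$ by $0$ then changes neither $S$, $Q$ nor their gradients.*

*(d) If $w_i\le0$, then $\partial_iQ\ge0$. If $w_i\ge h_i+1$, then $\partial_iS=\partial_iQ=0$.*

*Proof.* The sum $E=\sum_i\omega(w_i-h_i+1)$ has an $8$-Lipschitz gradient and satisfies $\|\nabla E\|^2\le16E$. So the gradient of $\Gamma(E)$ is bounded and Lipschitz, with absolute constants. The index $j$ is locally constant unless some $w_i=h_i-1$, and $\Gamma(E)$ vanishes near such points. This proves (a) for small $\delta$.

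If some $w_i\in(-\infty,-3]\cup[3,h_i]$, then $\partial_i(S+Q)\ge\frac12$. Otherwise $E=0$ and $|w_j|<3$, so $\partial_j(S+Q)\ge\delta$. This proves (b).

Parts (c) and (d) follow from the definitions, because the $i$-th term of $E$ is supported in $[3,h_i]$ and $\Phi'\ge0$ is supported in $[-4,4]$. ∎

**Traps.** Fix an integer $\ell\ge1$, and put $H=128\ell$ and $W=\sqrt H$. A *stage* consists of $\ell$ links of length $5$ followed by one *long link* of length $H$. For an integer $M$ chosen later, $\mathbf x$ has two groups of coordinates:

- There are $(T+1)(\ell+1)$ blocks of $M$ coordinates each. An index $\pi_i$ is drawn uniformly and independently from block $i$. The coordinates $w_i=x_{\pi_i}$ form the *main chain*, which consists of $T+1$ consecutive stages.
- There are $M$ *traps*. Trap $c$ has a *fuse* $y_c\in\mathbb R$ and its own one-stage chain $\mathbf z_c\in\mathbb R^{\ell+1}$.

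Let $\psi(t)=1-\Gamma(t/4)$, which rises from $0$ to $1$ on $[1,2]$. Define
$$u_c=\frac H2\psi\Big(\frac{y_c}W\Big)-\frac H8-(S+Q)(\mathbf z_c),\qquad r=\frac{\|\mathbf u_+\|}{H},$$
$$F_0(\mathbf x)=-S(\mathbf w)-\Gamma(2r)\,Q(\mathbf w)+H\Psi(r).$$

Call trap $c$ *active* if $u_c>0$. The numbers $p_c=\partial F_0/\partial u_c$ vanish for inactive traps. For active traps,
$$p_c=\Big(\Psi'(r)-\frac{2\Gamma'(2r)Q(\mathbf w)}H\Big)\frac{u_c}{\|\mathbf u_+\|}.$$
Thus $p_c\ge0$ and $\min\{r,1\}\le\|\mathbf p\|\le\frac98$. We record four facts.

- **(T1)** We have $0\le\partial_{y_c}F_0\le2W$, and this derivative vanishes unless $W<y_c<2W$. Every link, in the main chain or in a trap, has $|\partial_iF_0|\le2$.
- **(T2)** A trap whose coordinates all lie in $[-1,1]$ is inactive.
- **(T3)** If $y_c\ge2W$ and the long link of $\mathbf z_c$ is at most $\ell+1$, then $r\ge\frac14$. Indeed, $(S+Q)(\mathbf z_c)\le3\ell+(\ell+1)+1\le H/8$, so $u_c\ge H/4$.
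- **(T4)** An active trap has a link that is not done, since otherwise $S(\mathbf z_c)\ge H-4>3H/8$. It also has $y_c>W$ or $\|(\mathbf z_c)_-\|_1>H/8$. In either case $y_c^2+\|(\mathbf z_c)_-\|^2\ge H$.

Let $\mathbf x^\flat$ retain the fuses and the negative entries of $\mathbf x$, with all other entries set to zero. Put $J=2\sqrt{(T+1)H}$.

**Lemma 3.** *The gradient of $F_0$ is $\mathcal O(1)$-Lipschitz, $\|\nabla F_0\|\le J$, and $-J^2/2\le F_0(\mathbf x)\le J\|\mathbf x^\flat\|$. If some main link is not done, then $\|\nabla F_0\|\ge\delta/8$.*

*Proof.* The functions $u_c$ use disjoint variables, have $\mathcal O(1)$-Lipschitz gradients, and satisfy $\|\nabla u_c\|\le1.1W$. As functions of $\mathbf u$, both $H\Psi(r)$ and $\Gamma(2r)$ have gradients that are $\mathcal O(1)$ in norm and $\mathcal O(1/H)$-Lipschitz. Since $W^2=H$, the chain and product rules give the smoothness claim.

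Next, $\|\nabla F_0\|\le\sqrt{(T+1)(\ell+1)}+\frac12+\frac98\cdot1.1W\le J$, and $F_0\ge-(T+1)(3\ell+H)-1\ge-J^2/2$. At $\mathbf x-\mathbf x^\flat$ no trap is active and $F_0\le0$, which gives the upper bound on $F_0$.

If $r\le\frac18$, Lemma 2(b) gives $\|\nabla_{\mathbf w}F_0\|\ge\delta$. Otherwise, (T4) and Lemma 2(b) give $\|\nabla_{\mathbf z}F_0\|\ge\delta\|\mathbf p\|\ge\delta/8$. ∎

**Large queries.** We now make queries of very large norm uninformative. Put $D=32J/\delta$, let $\Lambda\ge D^2$, and define
$$N(\mathbf x)=\sqrt{D^2\|\mathbf x^\flat\|^2+\|\mathbf x-\mathbf x^\flat\|^2},\qquad F=F_0+\Lambda\Psi\Big(\frac{N-F_0}\Lambda-1\Big).$$
The function $N$ does not depend on $\pi$. It satisfies $N\ge\|\mathbf x\|$ and $N\ge2F_0$. Away from the origin, $1\le\|\nabla N\|\le D$ and $|\partial_iN|\le D^2|x_i|/N$. We have
$$\nabla F=(1-\nu)\nabla F_0+\nu\nabla N,\qquad\nu=\Psi'\Big(\frac{N-F_0}\Lambda-1\Big)\in[0,1].$$
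If $\nu>0$, then $N\ge\Lambda/2$. Call $\mathbf x$ *near* if $\|\mathbf x\|<4\Lambda$. At all other points, $\nu=1$.

**Lemma 4.** *The gradient of $F$ is $C_0$-Lipschitz for an absolute constant $C_0\ge1$. Also $\|\nabla F\|\le D$ and $F(\mathbf 0)-\inf F\le512T\ell$. If $\mathbf x$ is not near, or some main link is not done, then $\|\nabla F(\mathbf x)\|\ge\delta/32$.*

*Proof.* Almost everywhere $\|\nabla^2N\|\le D^2/N$, so
$$\|\nabla^2F\|\le\mathcal O(1)+2D^2/\Lambda+(D+J)^2/\Lambda=\mathcal O(1).$$
The gradient bound follows from the formula for $\nabla F$. The gap bound follows from $F\ge F_0$ and $F(\mathbf 0)=F_0(\mathbf 0)\le0$.

For the last claim, only the case $0<\nu<1$ needs proof. Let $\mathcal I$ be the set of coordinates on which $\nabla F_0$ and $\nabla N$ have opposite signs. By (T1) and Lemma 2(a,d), each $i\in\mathcal I$ is a link of the main chain or of an active trap, and $0<x_i<h_i+1$. On these coordinates $\partial_iN=x_i/N$.

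One stage contributes at most $36\ell+(H+1)^2\le2H^2$ to $\sum_{i\in\mathcal I}x_i^2$. By (T4), at most $N^2/(D^2H)$ traps are active. Hence
$$\sum_{i\in\mathcal I}(\partial_iN)^2\le\frac{8H^2(T+1)}{\Lambda^2}+\frac{2H}{D^2}\le\frac{4H}{D^2}\le\Big(\frac\delta{32}\Big)^2.$$
Let $\mathbf n$ be $\nabla N$ with these entries set to zero. Then $\langle\mathbf n,\nabla F_0\rangle\ge0$, and both vectors have norm at least $\delta/8$. So $\|(1-\nu)\nabla F_0+\nu\mathbf n\|\ge\delta/16$. Restoring the removed entries costs at most $\delta/32$. ∎

**Noise.** The oracle returns $\nabla F(\mathbf x)+\boldsymbol\zeta$, where
$$\boldsymbol\zeta=B(\mathbf e_{I'}-\mathbf e_I),\qquad B=\sigma_0\min\{1/U,K\}^{1/\alpha}.$$
Here $\mathbf e_c$ is the direction of fuse $c$, the indices $I,I'$ are uniform on $[M]$, and $U$ is uniform on $(0,1)$. All three are independent. The noise is symmetric and bounded. For every $v>0$,
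$$\mathbb E\|\boldsymbol\zeta\|^\alpha\le(\sqrt2\sigma_0)^\alpha(1+\ln K),\qquad\mathbb P(B<v)\le\exp\big(1/K-(\sigma_0/v)^\alpha\big).\tag{3}$$

### A.3 One client in one round

Fix a round $t$ and a linear solver with $\sum_k|a_{s,k}|\le A$, run on this oracle. Write $B_k,I_k,I'_k$ for the noise variables at step $k$. Set
$$R=A(D+2\sigma_0K^{1/\alpha}),\qquad\Lambda=16AD^2R.$$
Call coordinate $i$ *fresh* if $|b_i^s|\le\|\mathbf b^s\|/(10\Lambda)$ for all $s$. At most $100\Lambda^2K$ coordinates are not fresh. Throughout this subsection we assume:

- **(E1)** All links of main stages $t,\dots,T+1$ are fresh.
- **(E2)** The $2K$ indices $I_k,I'_k$ are distinct, and all coordinates of these traps are fresh.

To remove the offsets and the contribution of $N$, define
$$\boldsymbol\varphi^k=(1-\nu(\mathbf x^k))\nabla F_0(\mathbf x^k),\qquad\boldsymbol\chi^s=-\sum_{k<s}a_{s,k}(\boldsymbol\varphi^k+\boldsymbol\zeta^k).$$
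Note that $\boldsymbol\varphi^k=\mathbf 0$ unless $\mathbf x^k$ is near.

**Lemma 5.**

*(a) If $i$ is fresh and $\mathbf x^s$ is near, then $|x_i^s-\chi_i^s|\le1$.*

*(b) Let $i,i+1$ be consecutive fresh links. If $|\chi^l_{i+1}|\le1$ and $\varphi_{i+1}^l\ne0$, then $|\chi_i^l|>1$.*

*(c) On traps $I_k$ and $I'_k$, both $\boldsymbol\chi^l$ and $\boldsymbol\varphi^l$ vanish for $l\le k$.*

*Proof.* Since $\|\mathbf x^l-\mathbf b^l\|\le R$, a fresh coordinate satisfies $|x_i^l|\le\|\mathbf x^l\|/(10\Lambda)+2R$. Whenever $\nu(\mathbf x^l)>0$, it follows that
$$|\partial_iN(\mathbf x^l)|\le D^2\Big(\frac1{10\Lambda}+\frac{4R}\Lambda\Big)\le\frac1{2A}.$$
So the total contribution of $N$ to $x_i^s$ is at most $\frac12$. At a near query, $|b_i^s|\le(4\Lambda+R)/(10\Lambda)\le\frac12$. This proves (a).

In (b), the query is near and $|x_{i+1}^l|\le2$. By Lemma 2(c), link $i$ is done. Thus $x_i^l>4$, and (a) applies.

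Part (c) follows by induction on $l$ from (a), (E2) and (T2). ∎

Call query $s$ *successful* if $\mathbf x^s$ is near, $r(\mathbf x^s)<\frac14$, and the long link of main stage $t$ is done. Say that a link $i$ is *awake at $s$* if $|\chi_i^{s'}|>1$ for some $s'\le s$. At a successful query, the long link of stage $t$ is awake.

Links receive no noise. By Lemma 5(b), the links of stage $t$ therefore wake in order and at distinct steps. In particular,
$$\text{if }\ell\ge K,\text{ no query is successful.}\tag{4}$$

The next lemma is the core of the proof.

**Lemma 6 (A recent spike prevents success).** *Suppose the solver is standard, or $\ell=1$. For each $s$ there are weights $\theta_{s,k}\ge0$, $k<s$, determined by the solver alone, such that:*

*(i) If query $s$ is successful, then $\sum_k\theta_{s,k}\ge\ell/2$.*

*(ii) If $\theta_{s,k}B_k\ge4W$ for some $k$, then query $s$ is not successful.*

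*Proof.* For (ii), it suffices to find a trap $c\in\{I_k,I_k'\}$ on which the fuse entry of $\boldsymbol\chi^s$ is at least $3W$ and the long-link entry is at most $\ell$. If $\mathbf x^s$ is near, Lemma 5(a) and (T3) then give $r\ge\frac14$.

Write $Y^l$ for the entry of $\boldsymbol\chi^l$ on this fuse. By Lemma 5(a) and (T1),
$$0\le\varphi^l_{y_c}\le2W,\qquad\text{and}\qquad\varphi_{y_c}^l=0\ \text{ whenever }Y^l\ge3W.\tag{5}$$

*Momentum type.* Here $a_{s,k}\ge0$ is nondecreasing in $s$. Define
$$\operatorname{pre}(s)=\max\Big\{k<s:\ \sum_{l=k}^{s-1}a_{s,l}\ge\tfrac12\Big\},$$
with value $0$ if the set is empty.

We claim that, for consecutive fresh links, if link $i+1$ is awake at $s$, then $\operatorname{pre}(s)\ge1$ and link $i$ is awake at $\operatorname{pre}(s)$. Let $s'\le s$ be the first step with $|\chi_{i+1}^{s'}|>1$. Let $l_0<s'$ be the first step with $\varphi_{i+1}^{l_0}\ne0$. By Lemma 5(b), link $i$ is awake at $l_0$. By (T1),
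$$1<2\sum_{l_0\le l<s'}a_{s',l}\le2\sum_{l_0\le l<s}a_{s,l}.$$
Hence $l_0\le\operatorname{pre}(s)$, which proves the claim.

Put $s_0=s$ and $s_{i+1}=\operatorname{pre}(s_i)$. If $s_\ell=0$, set all weights to zero. Otherwise set $\theta_{s,k}=a_{s_i,k}$ for $s_{i+1}\le k<s_i$ and $0\le i<\ell$, and set the remaining weights to zero. If query $s$ is successful, applying the claim $\ell$ times gives $s_\ell\ge1$. Each of the $\ell$ intervals has total weight at least $\frac12$, which proves (i).

For (ii), let $s_{i+1}\le k<s_i$ and $c=I_k$. If the long link of trap $c$ were awake at $s$, its first link would be awake at $s_\ell\le k$. This contradicts Lemma 5(c). So its long-link entry is at most $1$.

It remains to bound the fuse. By the definition of $\operatorname{pre}(s_i)$, we have $\sum_{k<l<s_i}a_{s_i,l}<\frac12$. Then (5) gives
$$Y^{s_i}\ge\theta_{s,k}B_k-W\ge3W.$$
We show that the fuse stays above this level. By (2),
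$$V^{l+1}=\beta_lV^l+\gamma_lo^l,\qquad Y^{l+1}=Y^l+\mu_lV^{l+1}+\eta_lo^l,$$
where $V^k=Y^k=0$, $o^k=B_k$, and $o^l=-\varphi^l_{y_c}\le0$ for $l>k$.

Let $l_1\le s_i$ be the first step with $Y^{l_1}\ge3W$. Then $V^{l_1}\ge0$. This is immediate if $l_1=k+1$. Otherwise $Y$ has just increased although $o^{l_1-1}\le0$, which forces $V^{l_1}>0$. By (5) and induction, $o^l=0$, $V^l\ge0$ and $Y^l\ge3W$ for all $l\ge l_1$. In particular, $Y^s\ge3W$.

*Proximal type, or any linear solver with $\ell=1$.* Let $k_0$ be the largest $k<s$ with $\sum_{l=k}^{s-1}|a_{s,l}|\ge\ell/2$. Set $\theta_{s,k}=|a_{s,k}|$ for $k\ge k_0$. Set all other weights to zero, including all weights if $k_0$ does not exist. Success implies $2\sum_l|a_{s,l}|>H-2\ge\ell$, which proves (i).

For (ii), we have $\sum_{k<l<s}|a_{s,l}|<\ell/2$. By Lemma 5(c) and (T1), the long-link entries of both traps $I_k,I_k'$ are at most $\ell$.

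For the proximal type, take $c=I_k$. Since $a_{l,k}\ge a_{s,k}$ for $k<l\le s$, induction with (5) gives $Y^l=a_{l,k}B_k\ge4W$ throughout that range.

For a general solver with $\ell=1$, take $c=I_k$ if $a_{s,k}>0$, and $c=I_k'$ otherwise. Then (5) gives $Y^s\ge4W-2W\cdot\frac12=3W$. ∎

Let $F^{[t]}$ be defined like $F$, except that every $w_i$ in main stages after $t$ is replaced by $0$ inside $F_0$. This function does not depend on the hidden indices of those stages.

**Lemma 7.** *If no query is successful, then $\nabla F(\mathbf x^s)=\nabla F^{[t]}(\mathbf x^s)$ for every $s$.*

*Proof.* We use induction on $s$, showing also that $\boldsymbol\varphi^s$ vanishes on the links after stage $t$. If $\mathbf x^s$ is not near, both gradients equal $\nabla N$.

If $\mathbf x^s$ is near, the induction hypothesis and Lemma 5(a) put all those links in $[-1,1]$. There they contribute nothing to $S$ or $\nabla S$. Since the query is not successful, one of two cases holds. Either $r\ge\frac14$, so that $\Gamma(2r)=\Gamma'(2r)=0$, or $j(\mathbf w)$ lies in the first $t$ stages, so that Lemma 2(c) applies. In both cases, setting those links to zero leaves $F_0$ and $\nabla F_0$ unchanged, and their partial derivatives vanish. ∎

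### A.4 Proofs of Theorems 3 and 6

**Lemma 8.** *Let $\epsilon>0$ and $512C_0\epsilon^2T\ell\le L\Delta$. Suppose that one of the following holds:*

*(i) $\ell\ge K$.*

*(ii) $\sigma_K\sqrt\ell\ge128\,\epsilon\,\iota^{2/\alpha}$, and either all solvers are standard or $\ell=1$.*

*Then, on some instance with the properties in Theorem 3, $\|\nabla f(\hat{\mathbf x})\|\ge\delta\epsilon/32$ with probability at least $0.9$.*

*Proof.* Give every client the objective
$$f(\mathbf x)=\frac{C_0\epsilon^2}{L}F\Big(\frac{L\mathbf x}{C_0\epsilon}\Big)$$
with noise $\epsilon\boldsymbol\zeta$, where $\sigma_0=\sigma/(\sqrt2\,\epsilon\,\iota^{1/\alpha})$. Lemma 4 and (3) give Assumptions 1–3 and $\|\nabla f\|\le\epsilon D=\mathcal O(\sqrt{L\Delta})$. After rescaling, the method runs on $F$ with the same solver types and with $\sum_k|a_{s,k}|\le A$. We work in these units and take $M=\lceil10^5mTK^2\Lambda^2\rceil$.

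Consider an auxiliary run with the same randomness, in which the oracle of round $t$ uses $F^{[t]}$. In this run, the solvers of round $t$ are independent of that round's noise and of the hidden indices of stages $t,\dots,T+1$. The output is independent of the hidden indices of stage $T+1$.

For each client and round, (E1) fails with probability at most $100\Lambda^2K/M$. Likewise, (E2) fails with probability at most $(200\Lambda^2K^2+2K^2)/M$. The last main link of $\hat{\mathbf x}$ exceeds $\|\hat{\mathbf x}\|/(10\Lambda)$ in absolute value with probability at most $100\Lambda^2/M$. Together these events have probability below $0.01$.

In case (ii), we also require the following for every client and round.

- **(E3)** For every $s$ with $\sum_k\theta_{s,k}\ge\ell/2$, some $k$ has $\theta_{s,k}B_k\ge4W$.

For such an $s$, we have $\sum_k\theta_{s,k}^\alpha\ge(\ell/2)^\alpha K^{-(\alpha-1)_+}$. By (3), the conditional probability of failure at $s$ is at most
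$$\exp\Big(1-\sum_k\Big(\frac{\sigma_0\theta_{s,k}}{4W}\Big)^\alpha\Big)\le\exp\Big(1-\frac1\iota\Big(\frac{\sigma_K\sqrt\ell}{128\epsilon}\Big)^\alpha\Big)\le e^{1-\iota}.$$
A union bound over the $mKT$ queries gives $e/100$. So all the required events hold with probability at least $0.9$.

On these events, the true and auxiliary runs coincide. Indeed, if they agree before round $t$, they use the same solvers in round $t$. No query of the true run in that round is successful, by (4) in case (i) and by Lemma 6 and (E3) in case (ii). Lemma 7 then shows that the runs agree in round $t$.

Finally, either the common output is not near, or its last main link is below $1$ and so is not done. Lemma 4 gives $\|\nabla F(\hat{\mathbf x})\|\ge\delta/32$. Averaging over $\pi$ yields a fixed instance with the same probability guarantee. ∎

**Proof of Theorem 3.** Choose
$$\ell_*=\frac{128\,\iota^{2/\alpha}}{\sigma_K}\sqrt{\frac{L\Delta}{512C_0T}},\qquad\ell=\min\{K,\lceil\ell_*\rceil\},\qquad\epsilon^2=\frac{L\Delta}{512C_0T\ell}.$$
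If $\ell=K$, case (i) of Lemma 8 applies. Otherwise $\ell\ge\ell_*$, which is case (ii). The theorem follows from $1/\ell\ge\max\{1/K,\ \frac12\min\{1,1/\ell_*\}\}$. ∎

**Proof of Theorem 6.** Apply case (ii) of Lemma 8 with $\ell=1$ and
$$\epsilon=\min\Big\{\sqrt{\frac{L\Delta}{512C_0T}},\ \frac{\sigma_K}{128\,\iota^{2/\alpha}}\Big\}.\qquad∎$$

### A.5 Proofs of the corollaries

**Proof of Corollary 4.** The condition on $K$ gives $\sigma_K^2\le\sigma_K\sqrt{L\Delta/T}\le L\Delta/T$. Hence Theorems 1 and 3 match up to a factor of order $\iota^{2/\alpha}$.

Now let $T\le c'L\Delta/\epsilon^2$ with $c'<\min\{c,1\}/3$. Theorem 3 forces $c\,\sigma_K\sqrt{L\Delta/T}\le\epsilon^2\iota^{2/\alpha}$, which is the stated lower bound on $K$. Conversely, take $K$ to be a sufficiently large multiple of $(\sigma/\epsilon)^q(L\Delta/(\epsilon^2T))^{q/2}$. Because $\epsilon\le\sigma$ and $q\ge2$, the bound in Theorem 1 is then at most $\epsilon^2$. The last claim is Proposition 2(a). ∎

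**Proof of Corollary 5.** Algorithm 1 with $T=C$ and the value of $K$ from Corollary 4 gives the upper bound.

For the lower bound, consider a method with $n$ oracle calls and at most $C$ interventions. We simulate it by a per-round method with $m=1$ and $K=\lceil n/C\rceil$. After each round, the server replays the gradients in order:

- If the method would have intervened, the server discards the rest of the round and starts the new solver.
- Otherwise, it continues the current solver. By linearity, the state $(\mathbf d,\mathbf v)$ can be absorbed into the next round's vectors $\mathbf b^k$.

Samples are independent, so the simulation has the same output law. It uses at most $C$ full rounds, $C$ interrupted rounds and one final round. Theorem 3 with $T=2C+1$ therefore gives
$$\lceil n/C\rceil=\tilde\Omega\big((\sigma/\epsilon)^q(L\Delta/(\epsilon^2C))^{q/2}\big).$$
The method is also a per-round method with $K=1$ and $T=n$, so Theorem 3 gives $n\ge cL\Delta/\epsilon^2\ge C$. Thus $\lceil n/C\rceil\le2n/C$, and the claim follows. ∎
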